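\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Scale-free weak synchronization of forward complete nonlinear agents by labelled protocols: an exact reduction to one follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when nonlinear agents that measure only relative outputs can be synchronized without any knowledge of the network. The agents are identical, smooth and forward complete, with no growth condition and no condition on their zero dynamics. Protocols are smooth, finite-dimensional and time-invariant, and may depend on a real label that differs between agents. We prove that one collaborative protocol synchronizes all networks with a directed spanning tree if and only if one follower can be synchronized to one leader. If some output has a global relative degree, the same holds within the class of non-collaborative protocols, where the follower does not know the weight of its edge. If the high-frequency gain is also constant, collaboration is never needed. For weak synchronization on arbitrary graphs, the corresponding test networks have one follower and several leaders. These are solvability results: measurements are exact, and the internal gains of our protocols grow without bound.
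\end{abstract}
\end{frontmatter}

\section{Introduction}

A protocol for a multi-agent system (MAS) is scale-free if it is designed from the agent model alone and works for networks of every size. For linear agents and graphs with a directed spanning tree, adaptive gains make such designs possible \cite{li,lv}. Stoorvogel, Saberi, Liu and Wen \cite{source} removed the connectivity assumption, using the notion of weak synchronization from \cite{weak}. Their collaborative protocol, which exchanges extra variables over the network, covers stabilizable and observable linear agents. Their non-collaborative protocol needs minimum-phase agents of relative degree one, as does the later design in \cite{delta}.

Much less is known for nonlinear agents. The non-collaborative design in \cite{grip} assumes minimum phase, Lipschitz nonlinearities and a bound on the Laplacian spectrum. The design in \cite{isidori} lets each agent regulate its own output to a local reference. Necessary and sufficient conditions are given in \cite{andrieu}, but for local exponential synchronization with access to states. An obvious necessary condition for a scale-free design is that two agents can be synchronized. For diffusive coupling this is far from sufficient, because the master stability function may restrict the spread of the Laplacian eigenvalues \cite{pecora}.

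We show that dynamic protocols close this gap. For smooth, forward complete agents with distinct labels, there are three contributions.
\begin{itemize}
\item Any smooth protocol that synchronizes one follower to one leader yields a collaborative protocol for all graphs with a directed spanning tree. The given protocol needs no convergence rate, robustness or even Lyapunov stability.
\item If some output has a global relative degree, the reduction also holds for non-collaborative protocols, starting from a pair with unknown edge weight. If the high-frequency gain is constant, the collaborative and non-collaborative problems are equivalent.
\item Under the same assumptions, weak synchronization on all graphs reduces to networks with several leaders and one follower.
\end{itemize}
All three follow from a stronger fact: solutions of the unknown network can be made asymptotic to exact solutions of a network in which every agent listens directly to the leaders. State synchronization and vanishing inputs are therefore inherited as well.

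This generality has a price. The protocols in \cite{source} are identical and have bounded gains. Ours have unbounded internal gains, and we claim no robustness to noise or delay. They use private clocks, no two of which may coincide. The labels guarantee this.

Several ingredients are known. Our filter is a variant of a dynamic consensus estimator \cite{freeman}. That agents with small gains dominate the consensus is visible in the Lyapunov function of \cite{source}. Electing the agent with an extreme identifier is standard \cite{lynch}, as is letting gains outgrow unknown constants \cite{martensson}. Signalling through the plant goes back to decentralized control \cite{kobayashi,anderson}, and we decode with high-gain observers \cite{khalil} and lock-in detection.

\subsection*{Preliminaries on graph theory}

We write $|\cdot|$ for the maximum norm. Smooth means $C^\infty$. A graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ denotes an edge from $j$ to $i$. Its Laplacian $L$ has entries $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $j\ne i$. For vectors $Y_1,\dots,Y_N$ we put $(LY)_i=\sum_j\ell_{ij}Y_j$.

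A basic bicomponent is a strongly connected component without incoming edges. There is exactly one if and only if the graph has a directed spanning tree. If every node of a set $S$ can be reached from outside $S$, then the principal submatrix $L_S$ has a nonnegative inverse \cite{berman}. In particular, $L_S^{-1}\mathbf1$ has positive entries.

Let $\mathcal B_1,\dots,\mathcal B_k$ be the basic bicomponents. Applying this fact to the remaining nodes shows that $\ker L$ has a basis $\beta^1,\dots,\beta^k$, where $\beta^\alpha$ equals $1$ on $\mathcal B_\alpha$ and $0$ on the other basic bicomponents. These vectors are nonnegative and sum to $\mathbf1$.

\section{Weak synchronization of nonlinear MAS}

Consider $N$ agents and their measurements,
\begin{equation}\label{agent}
\dot x_i=f(x_i,u_i),\qquad y_i=h(x_i),\qquad \zeta_i=\sum_{j=1}^N\ell_{ij}y_j,
\end{equation}
where $f$ and $h$ are smooth maps between Euclidean spaces. A \emph{collaborative protocol} is a finite-dimensional system
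\begin{equation}\label{P}
\dot\chi_i=\phi(\nu_i,\chi_i,w_i),\qquad u_i=\kappa(\nu_i,\chi_i,w_i),
\end{equation}
with
\[
w_i=(LY)_i,\qquad Y_i=\big(y_i,\psi(\nu_i,\chi_i)\big),
\]
where $\phi,\kappa,\psi$ are smooth. Thus $w_i$ consists of $\zeta_i$ and the same combination of the messages $\psi(\nu_j,\chi_j)$. The protocol is \emph{non-collaborative} if $\psi$ is absent, so that $w_i=\zeta_i$.

The constant $\nu_i\in[1,2]$ is the \emph{label} of agent $i$, for instance $1+1/i$. It carries no information about the graph, and a protocol may ignore it. Dependence on the agent's index is also allowed in the non-collaborative problem of \cite{source}.

\begin{definition}[Network stability]\label{def:ns}
A protocol is \emph{complete} on a class of graphs if, for all graphs in the class, all labels and all initial conditions, the solution exists for all $t\ge0$. It achieves \emph{network stability} on the class if, in addition, $\zeta_i(t)\to0$ for all $i$ whenever the labels are pairwise distinct.
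\end{definition}

By the description of $\ker L$, network stability gives weak synchronization in the sense of \cite{source,weak}. Outputs agree asymptotically within each basic bicomponent, and every $y_i$ approaches the combination of these outputs with coefficients $\beta_i^\alpha$. With a directed spanning tree, this is output synchronization.

Throughout, $\G$ denotes one of two classes: all graphs with a directed spanning tree, or all graphs. In both cases $N$ is arbitrary.

\begin{problem}\label{prob:c}
Given $(f,h)$, find a collaborative protocol that achieves network stability on $\G$.
\end{problem}

\begin{problem}\label{prob:n}
Given $(f,h)$, find a non-collaborative protocol that achieves network stability on $\G$.
\end{problem}

\begin{definition}[Fans and skeletons]
A \emph{fan} consists of $k\ge1$ leaders, which have no incoming edges, and one follower, whose incoming weights have a positive sum. Let $\F$ be the set of fans in $\G$, and $\F_1$ the subset for which this sum is one.

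A \emph{skeleton} of a graph is obtained by choosing a leader $i_\alpha$ in each $\mathcal B_\alpha$ and replacing $L$ by the Laplacian $L^*$ with
\[
(L^*Y)_i=Y_i-\sum_\alpha\beta_i^\alpha Y_{i_\alpha}.
\]
The \emph{weighted skeleton} has Laplacian $\operatorname{diag}(\ell_{ii})L^*$.
\end{definition}

For graphs with a directed spanning tree, $\F_1$ is a single graph: two agents joined by one edge of weight one. The class $\F$ then consists of the same pair with an arbitrary positive weight.

The leaders' rows of $L^*$ vanish, and $L\beta^\alpha=0$ gives
\begin{equation}\label{LL}
LL^*=L.
\end{equation}
In a skeleton of a graph in $\G$, each non-leader forms with the leaders a fan in $\F_1$, which the other agents do not influence. In the weighted skeleton this fan lies in $\F$, since $\ell_{ii}>0$ for non-leaders. If all agents are leaders, we obtain a fan by adding a follower with a new label. This affects nobody else.

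Our protocols contain a clock $\dot\tau_i=\nu_i$ with arbitrary initial value. The clocks are \emph{distinct} if the pairs $(\nu_i,\tau_i(0))$ are pairwise distinct.

\begin{definition}[Reproduction]
Let $P$ be a protocol. A protocol with clocks \emph{reproduces $P$ on skeletons} if it is complete on $\G$ and has the following property. For every graph in $\G$ and every solution with distinct clocks, there is a solution of the agents under $P$ on a skeleton, with the same labels and defined for large $t$, whose states, outputs and inputs satisfy
\begin{equation}\label{close}
|x_i-\bar x_i|,\ |y_i-\bar y_i|,\ |u_i-\bar u_i|\le e^{-t}
\end{equation}
for all $i$ and all large $t$. Reproduction on weighted skeletons is defined likewise.
\end{definition}

\begin{lemma}\label{lem:transfer}
If $P$ achieves network stability on $\F_1$, then a protocol that reproduces $P$ on skeletons achieves network stability on $\G$. The same holds with $\F$ and weighted skeletons. Both statements remain true if Definition~\ref{def:ns} is strengthened by requiring $(Lx)_i\to0$, or $u_i\to0$, or both.
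\end{lemma}

\begin{proof}
Distinct labels give distinct clocks. The hypothesis, applied to each fan in the skeleton, gives $L^*\bar y\to0$. By \eqref{LL} and \eqref{close},
\[
Ly=LL^*\bar y+L(y-\bar y)\to0.
\]
The argument for states is the same, and $\bar u_i\to0$ implies $u_i\to0$.
\end{proof}

\section{Scale-free collaborative protocol design for nonlinear MAS}

For Problem~\ref{prob:c} we need one assumption.

\begin{assumption}\label{ass:fc}
The agent is forward complete: for every initial state and every measurable, locally bounded input, the solution exists for all $t\ge0$.
\end{assumption}

Fix a smooth, odd, nondecreasing function $\sat:\R\to[-2,2]$ with $\sat s=s$ on $[-1,1]$ and $|\sat s|\le|s|$ everywhere. It acts on vectors componentwise.

\begin{tcolorbox}[breakable,colback=white]
\textbf{Protocol 1: Collaborative protocol}

Take a protocol $P$ as in \eqref{P} and smooth nondecreasing functions $U,\rho:\R\to[1,\infty)$. With $U_i=U(\tau_i)$, agent $i$ runs a saturated copy of $P$,
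\begin{equation}\label{copy}
\dot\tau_i=\nu_i,\qquad
\dot\chi_i=U_i\sat\frac{\phi(\nu_i,\chi_i,w_i)}{U_i},\qquad
u_i^c=U_i\sat\frac{\kappa(\nu_i,\chi_i,w_i)}{U_i}.
\end{equation}
With $\rho_i=\rho(\tau_i)$, it also runs the filter
\begin{equation}\label{filter}
\dot z_i=-\rho_iz_i+\rho_i^2\sat\big((\zeta_i,0)+\hat\mu_i\big),\qquad
\mu_i=\big(0,\psi(\nu_i,\chi_i)\big)-z_i.
\end{equation}
It sends the message $\mu_i$ and sets
\[
\hat\mu_i=(L\mu)_i,\qquad w_i=z_i,\qquad u_i=u_i^c.
\]
\end{tcolorbox}

In steady state, the filter makes $Y_i-z_i$ a weighted average of the $Y_j$. An average of nonlinear trajectories need not be a trajectory, so $P$ might be unable to follow it. We choose $\rho$ to grow so fast that, in each basic bicomponent, the weight concentrates on the agent whose clock lags behind. That agent becomes the leader.

\begin{theorem}\label{thm:c}
Let Assumption~\ref{ass:fc} hold.
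\begin{enumerate}
\item For every protocol $P$ that is complete on $\F_1$, the functions $U$ and $\rho$ can be chosen such that Protocol 1 reproduces $P$ on skeletons.
\item Problem~\ref{prob:c} is solvable if and only if some protocol achieves network stability on $\F_1$. This also holds for the strengthened objectives of Lemma~\ref{lem:transfer}.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:identical}
If $P$ ignores the labels, all agents may take $\nu_i=1$. Their protocols are then identical, and the conclusions hold for all initial conditions outside the hyperplanes $\tau_i(0)=\tau_j(0)$.
\end{remark}

The proof uses three lemmas. We first fix conventions that keep the design independent of the network.

\paragraph{Tame signals}
A statement holds \emph{eventually} if it holds for $t\ge T$, where $T$ may depend on the graph and the solution. For example, eventually
\[
t/2\le\tau_i(t)\le3t.
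\]
The design functions are chosen one after another. A signal is \emph{tame} if its norm is eventually bounded by a function $B(t)$ that depends only on the agent, on $P$ and on the choices made so far. Thus $B$ does not depend on the graph, the labels, the initial conditions or any later choice. We take $B$ smooth, nondecreasing and at least $1$.

Constants that depend on the graph or the initial conditions are tame, with $B(t)=1+t$. A fixed continuous function of tame signals is tame, and so is a linear combination with constant, graph-dependent coefficients. If $R(\tau)\ge B(2\tau)$ for large $\tau$, then eventually $R(\tau_i(t))\ge B(t)$. Hence every agent can dominate a tame signal using only its own clock.

Once $U$ is fixed, we consider \eqref{agent} and \eqref{copy} with \emph{arbitrary} continuous $w_i$ and $u_i$ satisfying
\begin{equation}\label{dither}
|u_i-u_i^c|\le2.
\end{equation}
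For large $t$, the initial state has norm at most $t$, and $|u_i|,|\dot\chi_i|\le2U(3t)+2$ on $[0,t]$. By Lemma~\ref{lem:reach} in the appendix, $x_i$ and $\chi_i$ are tame. So are $\dot x_i,\dot\chi_i,Y_i,\dot Y_i$. Once $\rho$ is fixed, \eqref{filter} gives
\begin{equation}\label{zbound}
|z_i(t)|\le\max\{|z_i(0)|,2\rho_i(t)\}
\end{equation}
for any $\hat\mu_i$. Hence $z_i,\dot z_i,\mu_i,\dot\mu_i$ are tame too.

\paragraph{Tolerances}
A \emph{tolerance} is a smooth, positive, nonincreasing function $\eps$ on $\R$ with $\eps(t)\to0$ and $\dot\eps(t)\to0$ as $t\to\infty$. For every positive continuous function $\gamma$ there is a tolerance $\eps=o(\gamma)$: take the tail integral of a sufficiently small positive function. We use the following fact for a locally Lipschitz function $E$:
\begin{equation}\label{star}
\begin{gathered}
\text{if eventually $\dot E\le-2$ a.e.\ on $\{E>\eps\}$,}\\
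\text{then eventually $E\le\eps$.}
\end{gathered}
\end{equation}
Indeed, for large $t$, the difference $E-\eps$ decreases at least at unit rate while it is positive.

\paragraph{Steep functions}
Of two distinct clocks, one is eventually \emph{ahead} of the other by at least some $\delta>0$. Let $K$ be continuous, eventually nondecreasing and unbounded above. Choose a smooth nondecreasing function $k$ with $k=0$ on $(-\infty,0]$ and $k(\tau)\ge K(2\tau+2)$ for $\tau\ge1$. We call $g(\tau)=\exp\int_0^\tau k$ a \emph{$K$-steep} function. Eventually $g(\tau_i)\ge K(t)$ for all $i$ and, if clock $j$ is ahead of clock $i$,
\begin{equation}\label{steep}
\frac{g'(\tau_j)}{g'(\tau_i)}\ge\frac{g(\tau_j)}{g(\tau_i)}\ge e^{\delta K(t)}\ge K(t).
\end{equation}

Let $P_U$ denote the protocol \eqref{copy} with $w_i=(LY)_i$ and $u_i=u_i^c$. Its saturations prevent finite escape. The first lemma shows that they eventually stop interfering, although raising the saturation level also enlarges the set of reachable states.

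\begin{lemma}\label{lem:sat}
Let $P$ be complete on $\F'$, where $\F'$ is $\F_1$ or $\F$. Then $U$ can be chosen such that every solution under $P_U$ on a fan in $\F'$ is eventually a solution under $P$.
\end{lemma}

\begin{proof}
Consider the fans in $\F'$ with at most $n$ leaders and total weight in $[1/n,n]$. Let $\Phi(n,X,T)$ bound all states $(x_i,\chi_i)$ and all values of $\phi$ and $\kappa$ on $[0,T]$, for the solutions under $P$ on these fans with initial norm at most $X$. It is finite by completeness and continuous dependence, since weights, labels and initial states range over compact sets.

Put $M_0=1$ and define for $n\ge1$:
\begin{itemize}
\item a bound $X_n$ on the states $(x,\chi)$ reachable from norm at most $n$, in time at most $2n$, with $|u|,|\dot\chi|\le2M_{n-1}$;
\item $M_n=\max\{M_{n-1},\ \Phi(n,\,X_n+1+\Phi(n,n,2n),\,2)\}$;
\item $\delta_n\in(0,1/2]$ so small that, with $|u|,|\dot\chi|\le2M_n$, a state of norm at most $X_n$ keeps norm at most $X_n+1$ for time $\delta_n$.
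\end{itemize}
Let $U$ be smooth and nondecreasing, equal to $M_0$ on $(-\infty,1]$ and to $M_n$ on $[n+\delta_n,n+1]$.

Fix a solution and an agent. Let $t_n$ be the time at which its clock reads $n+\delta_n$. For large $n$ we have $t_n\le2n$ and $t_{n+1}-t_n<2$. By construction, the agent's state at $t_n$ then has norm at most $X_n+1$.

Suppose the agent is a leader. The solution under $P$ from this state satisfies $|\phi|,|\kappa|\le M_n\le U_i$ on $[t_n,t_n+2]$. By uniqueness it is the solution under $P_U$. These intervals cover all large times, so all leaders obey $P$ from some time on.

Now let the agent be the follower. By the previous paragraph, the leaders' states at $t_n$ have norm at most $\Phi(n,n,2n)$ for large $n$. The same argument therefore applies to the follower.
\end{proof}

The next lemma explains why $P$ needs no robustness. Errors that decay fast enough amount to a change of initial condition.

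\begin{lemma}\label{lem:shadow}
Let $U$ be fixed. There is a tolerance $\eps_0$ with the following property. Let $\bar L$ be any Laplacian, and let a solution of \eqref{agent}, \eqref{copy}, \eqref{dither} eventually satisfy
\begin{equation}\label{defect}
|w_i-(\bar LY)_i|+|u_i-u_i^c|\le\eps_0\qquad\text{for all }i.
\end{equation}
Then \eqref{close} holds eventually for some solution under $P_U$ on the graph of $\bar L$.
\end{lemma}

\begin{proof}
Let $s$ collect all $(x_i,\chi_i,\tau_i)$, and let $G$ be the vector field of the network $\bar L$ under $P_U$. On the unit ball around $s(t)$, the Lipschitz constants of $G$ and of the maps from $s$ to the outputs and inputs are tame. So are the Lipschitz constants of $\dot s$ and $u_i$ with respect to perturbations of size at most one in $w_i$ and $u_i-u_i^c$. Let $\Lambda$ be a common tame bound. For $t$ beyond some $T\ge0$ we then have $|\dot s-G(s)|\le\Lambda\eps_0$. Choose
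\[
\eps_0(t)\le\frac{e^{-t-I(t)}}{2\Lambda(t)^2},\qquad I(t)=\int_0^t\Lambda.
\]

Let $\bar s^n$ solve $\dot{\bar s}=G(\bar s)$ backward in time from $\bar s^n(n)=s(n)$. As long as $t\ge T$ and $\bar s^n$ stays within distance one of $s$, Gronwall's inequality gives
\[
|\bar s^n(t)-s(t)|\le\int_t^n\Lambda\eps_0e^{I}\le\frac{e^{-t}}{2\Lambda(t)}<1.
\]
So $\bar s^n$ exists and obeys this bound on $[T,n]$. A subsequence of $\bar s^n(T)$ converges. By continuous dependence, the solution $\bar s$ starting from its limit obeys the bound on $[T,\infty)$. States and outputs thus differ by at most $e^{-t}/2$, and inputs by at most $\Lambda\eps_0+e^{-t}/2\le e^{-t}$.
\end{proof}

The third lemma describes the filter. It allows gains $b_i$ and errors $\omega_i$, which are needed in the next section.

\begin{lemma}\label{lem:filter}
Let $U$ be fixed, let $b$ be smooth and positive, and write $b_i=b(x_i)$. For every tolerance $\eps$ there are a function $\rho$ and a tolerance $\eps_1$ with the following property. Suppose that the clocks are distinct and that
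\begin{equation}\label{genfilter}
\dot z_i=-\rho_iz_i+\rho_i^2\sat\Big(\sum_j\ell_{ij}(Y_j-b_jz_j)+\omega_i\Big),
\end{equation}
where the $\omega_i$ are continuous and eventually $|\omega_i|\le\eps_1$. Then eventually
\[
|b_iz_i-(L^*Y)_i|\le\eps\qquad\text{for all }i,
\]
where the leader of each basic bicomponent is the agent whose clock lags behind all others in it.
\end{lemma}

\begin{proof}
Let $B$ be a tame bound for $Y_i,\dot Y_i,b_i,1/b_i,\dot b_i$. Choose tolerances $\eps_a=o(\eps)$ and $\eps_b=o(\eps_a)$. Let $\rho$ be $K$-steep and choose $\eps_1$ such that, for $t\ge1$,
\[
K=\frac{16tB^3}{\eps_b},\qquad \eps_1\le\frac{\eps_b}{2tB\rho(3t)}.
\]
All estimates below hold eventually, and $C$ denotes constants that depend on the graph.

The components of \eqref{genfilter} decouple, so we may take $Y_i$ scalar. Put $Y^*=L^*Y$ and $e_i=b_iz_i-Y_i^*$. By \eqref{LL},
\begin{equation}\label{error}
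\dot e_i=-\gamma_ie_i-(\gamma_iY_i^*+\dot Y_i^*)-b_i\rho_i^2\sat\big((Le)_i-\omega_i\big),
\end{equation}
where $\gamma_i=\rho_i-\dot b_i/b_i\in[\rho_i/2,2\rho_i]$. The term $\gamma_iY_i^*+\dot Y_i^*$ vanishes for leaders. For other agents its modulus is at most $6B\rho_i$.

\emph{Basic bicomponents.} Fix one and number its leader $1$. On this bicomponent define $v$ by $v_1=0$ and $(Lv)_i=1$ for $i\ne1$. Set
\[
\eta=\frac1{tB\rho_1},\qquad \pi_i=1-\eta\,(\max_jv_j-v_i),\qquad E=\max_i\frac{|e_i|}{\pi_i}.
\]
The $\pi_i$ are nondecreasing in time and lie in $[1/2,1]$. Moreover,
\[
(L\pi)_1\ge-C\eta,\qquad (L\pi)_i=\eta\quad(i\ne1),\qquad |\omega_i|\le\eta\eps_b/2.
\]
Consider a time at which $E$ is differentiable and $E>\eps_b$. Let $i$ attain the maximum. By symmetry we may assume $e_i=E\pi_i$. Since the off-diagonal entries of $L$ are nonpositive, $(Le)_i\ge E(L\pi)_i$.

If $i=1$, the argument of $\sat$ in \eqref{error} is at least $-(C+1)\eta E$. Hence
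\[
\dot e_1\le-\tfrac14\rho_1E+\frac{C+1}{t}\rho_1E\le-\tfrac18\rho_1E.
\]
If $i\ne1$, the argument is at least $\eta\eps_b/2$, and $\rho_i/\rho_1\ge K$ by \eqref{steep}. Hence
\[
\dot e_i\le-\tfrac14\rho_iE+6B\rho_i-\frac{\rho_i^2\eps_b}{2tB^2\rho_1}\le-\tfrac14\rho_iE.
\]
Since $\dot\pi_i\ge0$ and $\pi_i\le1$, both cases give $\dot E\le-K\eps_b/8\le-2$. By \eqref{star}, $|e_i|\le\eps_b$ on every basic bicomponent.

\emph{Remaining agents.} Let $S$ be the set of these agents. Put $v=L_S^{-1}\mathbf1$ and $E=\max_{i\in S}|e_i|/v_i$. If $E>\eps_a$ and $e_i=Ev_i$, then
\[
(Le)_i-\omega_i\ge E-C\eps_b\ge\eps_a/2.
\]
Therefore $\dot e_i\le6B\rho_i-\rho_i^2\eps_a/(2B)\le-2\rho_i$. As $\rho_i\to\infty$, this gives $\dot E\le-2$. By \eqref{star}, $|e_i|\le v_i\eps_a\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
On bounded time intervals, $u_i$ and $\dot\chi_i$ are bounded. Assumption~\ref{ass:fc} and \eqref{zbound} then show that Protocol 1 is complete on all graphs.

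Choose $U$ by Lemma~\ref{lem:sat}, then $\eps_0$ by Lemma~\ref{lem:shadow}, and then $\rho$ by Lemma~\ref{lem:filter} with $b\equiv1$ and $\eps=\eps_0$. The filter \eqref{filter} is \eqref{genfilter} with $\omega_i=0$. For distinct clocks we thus obtain \eqref{defect} with $\bar L=L^*$. Lemma~\ref{lem:shadow} gives a solution under $P_U$ on the skeleton that satisfies \eqref{close}. By Lemma~\ref{lem:sat}, applied to each fan of the skeleton, it is eventually a solution under $P$. This proves part 1.

In part 2, sufficiency follows from part 1 and Lemma~\ref{lem:transfer}. Necessity holds because $\F_1\subset\G$.
\end{proof}

\begin{remark}
In Protocol 1, $(L\mu)_i=-(\zeta_i,0)-(Le)_i$. So the additional signal that an agent receives tends to zero together with $\zeta_i$.
\end{remark}

\section{Scale-free non-collaborative protocol design for nonlinear MAS}

We now remove the messages. The agents transmit them through small motions instead, which requires that some input affects some output.

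\begin{assumption}\label{ass:rd}
There are vectors $c_y$ and $c_u$ with $|c_u|=1$, an integer $r\ge1$, and smooth scalar functions $h_0=c_y^{T}h,\,h_1,\dots,h_{r-1}$ and $b>0$ of $x$ such that
\[
Dh_l(x)f(x,u)=h_{l+1}(x)\qquad(0\le l<r-1),
\]
and $h_r(x,u)=Dh_{r-1}(x)f(x,u)$ satisfies
\[
h_r(x,u+c_ud)=h_r(x,u)+b(x)d\qquad(d\in\R).
\]
\end{assumption}

\begin{remark}
For control-affine agents with one input and one output, this says that the relative degree is globally defined. Nothing is assumed about the zero dynamics or the other outputs. If the high-frequency gain $b$ is constant, we scale $c_y$ so that $b\equiv1$.
\end{remark}

\begin{tcolorbox}[breakable,colback=white]
\textbf{Protocol 2: Non-collaborative protocol}

Agent $i$ runs \eqref{copy} and \eqref{filter}. It encodes a vector $m_i\in\R^q$, specified below, in its input:
\begin{equation}\label{tx}
u_i=u_i^c+c_ud_i,\qquad d_i=\sat\Big(\frac1{\nu_i}\sum_{k=1}^qm_{ik}\sigma_k(\tau_i)\Big).
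\end{equation}
Let $s^{r+2}+\alpha_0s^{r+1}+\dots+\alpha_{r+1}$ be Hurwitz. For each $k=0,\dots,q$ the agent runs an observer
\begin{equation}\label{obs}
\dot\xi_l=\xi_{l+1}+\alpha_l\,\Omega_k(\tau_i)^{l+1}(c_y^T\zeta_i-\xi_0),\qquad l=0,\dots,r+1,
\end{equation}
with $\xi_{r+2}=0$ and output $p_{ik}=\xi_{r+1}$. For $k=1,\dots,q$ it computes
\begin{equation}\label{rx}
\dot{\hat m}_{ik}=R_i\sat\big(R_i(p_{ik}-p_{i,k-1}-\hat m_{ik})\big),\qquad R_i=R(\tau_i).
\end{equation}

\emph{Version A} ($b\equiv1$, any $P$). Set $m_i=\mu_i$, $\hat\mu_i=\hat m_i$ and $w_i=z_i$.

\emph{Version B} (any $b$, non-collaborative $P$, so $\mu_i=-z_i$). Set $m_i=(\mu_i,\cos\Theta(\tau_i))$, split $\hat m_i=(\hat\mu_i,\hat c_i)$, and use
\begin{equation}\label{lock}
\dot{\hat b}_i=W(\tau_i)\big(2\hat c_i\cos\Theta(\tau_i)-\hat b_i\big),\qquad w_i=\hat b_iz_i.
\end{equation}
All design functions are smooth, and $R,W,\Omega_k$ are positive and nondecreasing.
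\end{tcolorbox}

Each $\sigma_k$ will be a sawtooth of tiny amplitude whose slope is one nearly all the time. Observer $k$ is fast enough to see this slope and observer $k-1$ is not. Their difference reveals the Laplacian combination of the $k$th messages. The decoder does not need the senders' phases, so no common clock is required.

\begin{theorem}\label{thm:n}
Let Assumptions~\ref{ass:fc} and \ref{ass:rd} hold.
\begin{enumerate}
\item For every non-collaborative $P$ that is complete on $\F$, Version B can be designed to reproduce $P$ on weighted skeletons. Hence Problem~\ref{prob:n} is solvable if and only if some non-collaborative protocol achieves network stability on $\F$.
\item Let $b$ be constant. For every $P$ that is complete on $\F_1$, Version A can be designed to reproduce $P$ on skeletons. Hence Problems~\ref{prob:c} and \ref{prob:n} are each solvable if and only if some protocol achieves network stability on $\F_1$.
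\end{enumerate}
These equivalences also hold for the strengthened objectives of Lemma~\ref{lem:transfer}.
\end{theorem}

Remark~\ref{rem:identical} applies here too. Two further lemmas are needed.

\begin{lemma}\label{lem:channel}
Let $U$ and $\rho$ be fixed, and in Version B also $W$ and $\Theta$. For every tolerance $\eps$ one can choose $R$, $\Omega_k$ and $\sigma_k$ such that, on every graph and along every solution, eventually
\[
|d_i|\le\eps,\qquad\Big|\hat m_i-\sum_j\ell_{ij}b_jm_j\Big|\le\eps.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the rate limit.} Put $V_{ik}=\sum_j\ell_{ij}b_jm_{jk}$. The signals $m_j,\dot m_j,b_j,\dot b_j$ are tame, so $\dot V_{ik}$ is tame. Choose $R$ such that eventually
\begin{equation}\label{R}
R_i\ge|\dot V_{ik}|+2,\qquad R_i\ge4/\eps.
\end{equation}
By \eqref{rx}, $|\dot{\hat m}_{ik}|\le2R_i$ whatever the observers do. Hence $\hat m_i$ and $\dot{\hat m}_i$ are tame. In Version B, so is the state $\hat b_i$ of the stable filter \eqref{lock}. Since $\dot\zeta_i$ is tame, differentiating \eqref{filter} and \eqref{lock} shows that $w_i,\dot w_i,\ddot w_i$ are tame. By \eqref{copy}, $u_i^c,\dot u_i^c,\ddot u_i^c$ are tame as well. None of these bounds depends on the $\sigma_k$ or $\Omega_k$.

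\emph{Step 2: the observed signal.} Let $S_k(t)=\sup_{\tau\ge t/2}|\sigma_k(\tau)|$. Step 3 makes the $S_k$ so small that eventually the argument of $\sat$ in \eqref{tx} has modulus at most $\eps$. That saturation is then inactive, and $|d_i|\le\eps$.

Fix $i$ and $k\in\{0,\dots,q\}$. Define $\theta_l=\sum_j\ell_{ij}h_l(x_j)$ for $l<r$, so that $\theta_0=c_y^T\zeta_i$. Define also
\begin{align*}
\theta_r&=\sum_j\ell_{ij}\Big(h_r(x_j,u_j^c)+\frac{b_j}{\nu_j}\sum_{n=1}^km_{jn}\sigma_n(\tau_j)\Big),\\
\theta_{r+1}&=A_i+\sum_j\ell_{ij}b_j\sum_{n=1}^km_{jn}\sigma_n'(\tau_j),\\
A_i&=\sum_j\ell_{ij}\big(D_xh_r(x_j,u_j^c)f(x_j,u_j^c)+D_uh_r(x_j,u_j^c)\dot u_j^c\big).
\end{align*}
By Step 1, $A_i$ and $\dot A_i$ are tame. Assumption~\ref{ass:rd} gives $\dot\theta_l=\theta_{l+1}$ for $l<r-1$, and
\[
\dot\theta_{r-1}=\theta_r+\Delta_1,\qquad\dot\theta_r=\theta_{r+1}+\Delta_2,\qquad\dot\theta_{r+1}=\Delta_3.
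\]
Here $\Delta_1$ consists of the sawtooth terms with $n>k$. The term $\Delta_2$ arises from $f(x_j,u_j)-f(x_j,u_j^c)$ and from $\sigma_n(\tau_j)\frac{d}{dt}(b_jm_{jn})$. Therefore, eventually,
\begin{equation}\label{Delta}
|\Delta_1|\le B\sum_{n>k}S_n,\qquad|\Delta_2|\le B\sum_{n=1}^qS_n,\qquad|\Delta_3|\le B_k.
\end{equation}
The function $B$ is determined by Step 1, and we take it to bound $|m_j|$ as well. The function $B_k\ge1$ depends in addition only on $\sigma_1,\dots,\sigma_k$.

\emph{Step 3: the remaining choices.} Let $Z_k=\{\tau:\sigma_k'(\tau)\ne1\}$. On each interval $[n,n+1]$ we can make both $|\sigma_k|$ and the measure of $Z_k$ as small as we wish. To do so, split the interval into short pieces and let $\sigma_k$ vanish at their endpoints. On each piece let $1-\sigma_k'$ be a narrow, nonnegative, smooth bump whose integral is the length of the piece.

Choose the functions in the order $\Omega_0,\sigma_1,\Omega_1,\dots,\sigma_q,\Omega_q$. Let $\Omega_k$ be the reciprocal of a tolerance, so that $\Omega_k'/\Omega_k^2\to0$, with
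\begin{equation}\label{c1}
B_k(t)/\Omega_k(t/2)=o(\eps(t)).
\end{equation}
Let $\sigma_k$ satisfy
\begin{gather}
B(t)S_k(t)\Big(1+\sum_{n<k}\Omega_n(3t)\Big)=o(\eps(t)),\label{c2}\\
\int_{Z_k\cap[t/2,\infty)}\big(3R(6\tau)+2\big)\,d\tau=o(\eps(t)).\label{c3}
\end{gather}
Each requirement involves only earlier choices.

\emph{Step 4: the observers.} Put $\Omega=\Omega_k(\tau_i)$ and $\eta_l=\Omega^{r+1-l}(\theta_l-\xi_l)$, with $\eta_{r+2}=0$. Then $\dot\eta_l$ equals
\[
\Omega(\eta_{l+1}-\alpha_l\eta_0)+(r+1-l)\frac{\dot\Omega}{\Omega}\eta_l,
\]
plus $\Omega^2\Delta_1$, $\Omega\Delta_2$ and $\Delta_3$ for $l=r-1$, $r$ and $r+1$ respectively. Let $E\ge|\eta|$ be the square root of a quadratic Lyapunov function for the Hurwitz part. Since $\dot\Omega/\Omega^2\to0$, there are $\lambda,C>0$ such that eventually
\[
\dot E\le-\Omega\Big(\lambda E-C\big(\Omega|\Delta_1|+|\Delta_2|+|\Delta_3|/\Omega\big)\Big).
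\]
By \eqref{Delta}--\eqref{c2}, the sum multiplied by $C$ is $o(\eps)$, and $\Omega\eps\to\infty$. So \eqref{star} gives $E\le\eps/16$ eventually. Subtracting the estimates for $k$ and $k-1$ cancels $A_i$:
\begin{equation}\label{diff}
\Big|p_{ik}-p_{i,k-1}-\sum_j\ell_{ij}b_jm_{jk}\sigma_k'(\tau_j)\Big|\le\eps/8.
\end{equation}

\emph{Step 5: the decoder.} Let $Z$ be the set of times at which $\tau_j\in Z_k$ for some $j$. Outside $Z$, the sum in \eqref{diff} equals $V_{ik}$. Put $H=|\hat m_{ik}-V_{ik}|$. By \eqref{rx}, \eqref{R} and \eqref{diff}, we eventually have $\dot H\le-2$ outside $Z$ whenever $H>\eps/2$. Almost everywhere on $Z$ we have $\dot H\le3R_i$. Define
\[
J(t)=\int_{Z\cap[t,\infty)}(3R_i+2).
\]
Eventually $\tau_i\le6\tau_j$ for all $j$, so $J(t)$ is at most $N$ times the integral in \eqref{c3}. Thus $J\le\eps/2$ eventually. It follows that $E=H+J$ satisfies $\dot E\le-2$ almost everywhere on $\{E>\eps\}$. By \eqref{star}, $H\le\eps$ eventually.
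\end{proof}

In Version B the filter delivers $(L^*y)_i/b_i$, and $b_i$ is unknown. The last lemma shows that an agent can identify $\ell_{ii}b_i$ by recognizing its own carrier.

\begin{lemma}\label{lem:lock}
Let $U$ be fixed. For every tolerance $\eps$ one can choose $W$ and $\Theta$ with the following property. If the clocks are distinct and eventually
\[
\Big|\hat c_i-\sum_j\ell_{ij}b_j\cos\Theta(\tau_j)\Big|\le\eps/16,
\]
then eventually $|\hat b_i-\ell_{ii}b_i|\le\eps$.
\end{lemma}

\begin{proof}
Choose $W$ such that eventually $W_i=W(\tau_i)\ge4(|\ell_{ii}\dot b_i|+2)/\eps$. With $\Theta_j=\Theta(\tau_j)$, we have
\[
2\hat c_i\cos\Theta_i=\ell_{ii}b_i+Q+\omega,\qquad|\omega|\le\eps/8,
\]
where
\[
Q=\ell_{ii}b_i\cos2\Theta_i+\sum_{j\ne i}\ell_{ij}b_j\big(\cos(\Theta_i+\Theta_j)+\cos(\Theta_i-\Theta_j)\big).
\]
Let $\Theta'$ be $K$-steep, with $K$ to be chosen. By \eqref{steep} and $\nu_j\in[1,2]$, every phase in $Q$ eventually has a monotone time derivative of modulus at least $K(t)$. The amplitudes $W_i\ell_{ij}b_j$ and their derivatives are tame. Lemma~\ref{lem:vdc} in the appendix therefore gives a function $B$, independent of $\Theta$, such that eventually
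\[
\Big|\int_t^{t'}W_iQ\Big|\le\frac{B(t+1)}{K(t)}\qquad(t\le t'\le t+1).
\]
Take $K(t)=e^tB(t+1)/\eps(t)$. Then the improper integral $J(t)=\int_t^\infty W_iQ$ converges, and eventually $|J|\le2e^{-t}\eps\le\eps/8$.

The function $e=\hat b_i-\ell_{ii}b_i+J$ satisfies
\[
\dot e=-W_i(e-J-\omega)-\ell_{ii}\dot b_i.
\]
Hence $\frac{d}{dt}|e|\le-2$ when $|e|>\eps/2$. By \eqref{star}, eventually $|e|\le\eps/2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
Protocol 2 is smooth and uses only $\nu_i$, its own state and $\zeta_i$. It satisfies \eqref{dither}. On bounded time intervals, $x_i,\chi_i,z_i$ are bounded as before, and $\hat m_i$ has a bounded derivative. Equations \eqref{obs} and \eqref{lock} are linear with bounded coefficients and inputs. So the protocol is complete on all graphs.

For part 1, make the following choices in order.
\begin{enumerate}
\item Choose $U$ by Lemma~\ref{lem:sat} with $\F'=\F$, and $\eps_0$ by Lemma~\ref{lem:shadow}.
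\item Choose $\rho$ and $\eps_1$ by Lemma~\ref{lem:filter} for a tolerance that is $o(\eps_0)$. Let $B_z$ be a tame bound for $z_i$.
\item Choose $W$ and $\Theta$ by Lemma~\ref{lem:lock} for a tolerance $\eps_2=o(\eps_0/B_z)$.
\item Choose $R,\Omega_k,\sigma_k$ by Lemma~\ref{lem:channel} for a tolerance that is $o(\min\{\eps_0,\eps_1,\eps_2\})$.
\end{enumerate}
Consider a solution with distinct clocks. By Lemma~\ref{lem:channel}, the filter \eqref{filter} has the form \eqref{genfilter} with $|\omega_i|\le\eps_1$ eventually. The same lemma gives the hypothesis of Lemma~\ref{lem:lock} and $|u_i-u_i^c|=o(\eps_0)$. Therefore
\[
|w_i-\ell_{ii}(L^*y)_i|\le|\hat b_i-\ell_{ii}b_i|\,|z_i|+\ell_{ii}\,|b_iz_i-(L^*y)_i|=o(\eps_0).
\]
This yields \eqref{defect} for the weighted skeleton. Lemmas~\ref{lem:shadow} and \ref{lem:sat} now give reproduction, as in the proof of Theorem~\ref{thm:c}.

For part 2, use $\F'=\F_1$ and omit the third choice and $\eps_2$. Since $b\equiv1$ and $w_i=z_i$, Lemmas~\ref{lem:channel} and \ref{lem:filter} give \eqref{defect} with $\bar L=L^*$. Reproduction follows in the same way.

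The equivalences follow from Lemma~\ref{lem:transfer}, Theorem~\ref{thm:c} and the inclusions $\F_1\subset\F\subset\G$.
\end{proof}

\section{Examples}

In each example only one follower has to be analysed.

\subsection{Unstable, non-minimum-phase agents}

Let $(A,B,C)$ be stabilizable and detectable with a nonzero transfer matrix. Assumption~\ref{ass:rd} holds with constant $b$ and the smallest $r$ for which $CA^{r-1}B\ne0$. Take $A+BF$ and $A+HC$ Hurwitz. Let $P$ be the fixed-gain form of the collaborative protocol in \cite{source}, with message $C\chi_i$:
\[
\dot\chi_i=(A+BF)\chi_i+H\big(C(L\chi)_i-\zeta_i\big),\qquad u_i=F\chi_i.
\]
On a fan in $\F_1$, the follower's variable $e=(L(\chi-x))_i$ obeys $\dot e=(A+HC)e$. Hence all $\chi_i$, $u_i$ and $(Lx)_i$ tend to zero. Theorem~\ref{thm:n} gives a labelled non-collaborative protocol with $(Lx)_i\to0$ and $u_i\to0$ on all graphs.

Now consider the nonlinear agent, with the agent index omitted,
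\[
\dot x_1=x_2+x_3+u,\qquad\dot x_2=x_1+x_2,\qquad\dot x_3=x_1-kx_3-x_3^3,\qquad y=x_1.
\]
It is forward complete, with $r=1$ and $b\equiv1$. It is unstable, non-minimum-phase and not globally Lipschitz. Use the above $P$, designed for the first two equations with $x_3=0$.

On the pair with weight one, let $\delta_l$ be the difference in $x_l$. The differences in $(x_1,x_2,\chi)$ obey a Hurwitz linear system driven by $\delta_3$, while $\delta_3\dot\delta_3\le\delta_1\delta_3-k\delta_3^2$. For large $k$, a quadratic Lyapunov function of the linear system plus $\delta_3^2$ decays exponentially. The leader's $\chi$ also tends to zero. Thus these agents achieve state synchronization with vanishing inputs on every graph with a directed spanning tree, without exchanging messages.

\subsection{Chaotic agents with a state-dependent gain}

Consider the Lorenz system with $y=x_1$,
\[
\dot x_1=10(x_2-x_1)+b(x)u,\quad\dot x_2=x_1(28-x_3)-x_2,\quad\dot x_3=x_1x_2-\tfrac83x_3,
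\]
where $b$ is smooth and lies between two positive constants. The function $x_2^2+(x_3-28)^2$ shows that $(x_2,x_3)$ is bounded for every input. In particular, the agent is forward complete.

Take $\dot\chi=1$ and $u=-e^\chi\zeta$. On a fan of total weight $c$, the leaders' outputs and their derivatives are bounded. The follower therefore satisfies $\dot\zeta=-(10+cb\,e^\chi)\zeta+O(1)$, so $\zeta\to0$. Part 1 of Theorem~\ref{thm:n} gives non-collaborative weak output synchronization on all graphs.

\subsection{Outputs on a circle}

Let $\dot x=u$ and $y=(\cos x,\sin x)$, and take $u=\zeta^T\zeta$. On the pair with weight one, the phase difference obeys $\dot\delta=2-2\cos\delta$. It always converges to a multiple of $2\pi$, although these equilibria are unstable. Theorem~\ref{thm:c} still applies. It gives global output synchronization on all graphs with a directed spanning tree.

No protocol achieves network stability on all graphs for this agent. Consider two leaders with weights $1/2$. The follower's output lies on the unit circle, so $\zeta\to0$ forces $\|y_1+y_2\|_2\to2$. The leaders' inputs do not depend on their phases. Shifting $x_1(0)$ by $\pi$ therefore also forces $\|y_1-y_2\|_2\to2$, which contradicts the parallelogram law. Hence, for nonlinear agents, fans with several leaders cannot be omitted from the criterion for weak synchronization.

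\section{Conclusion}

For smooth, forward complete agents and labelled protocols with possibly unbounded states, scale-free collaborative synchronization is solvable exactly when it is solvable for one follower. With a global relative degree the same holds for non-collaborative protocols. With a constant high-frequency gain the two classes solve the same problems.

We have not determined when the gains can be kept bounded, whether identical smooth protocols can succeed from every initial condition, or whether Assumption~\ref{ass:rd} can be dropped.

\section*{Appendix}

We use two published results.

\begin{lemma}[{\cite[Proposition 5.1]{lsw}}]\label{lem:reach}
Under Assumption~\ref{ass:fc}, the set of states reachable from a compact set, in bounded time and with inputs taking values in a compact set, is bounded.
\end{lemma}

\begin{lemma}[{van der Corput, \cite[Chapter VIII, \S1.2]{stein}}]\label{lem:vdc}
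Let $a$ and $\varphi$ be smooth real functions on $[t,t']$, with $\dot\varphi$ monotone and $|\dot\varphi|\ge K>0$. Then, with an absolute constant $c$,
\[
\Big|\int_t^{t'}a\cos\varphi\Big|\le\frac cK\Big(|a(t')|+\int_t^{t'}|\dot a|\Big).
\]
\end{lemma}

\end{document}
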